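# Exact phase diagram and mobility edge of weakly coupled random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Guo and Gong proposed that a mobility edge appears when two random diagonal matrices with partly overlapping spectra are coupled, with strength $N^{-\gamma/2}$ and about $N^\nu$ Gaussian couplings per site. We determine the phase diagram of their model rigorously for $0<\nu\le1$ and $\gamma>\nu$, at energies inside the bands and off the transition lines. The extended phase has fractal eigenvectors and GOE statistics. The localized phase has Poisson statistics, and almost all of its eigenvectors sit on one site. Overlapped states localize at $\gamma=2\nu$ and un-overlapped states at $\gamma=\min(2\nu,\nu+\frac12)$. This confirms the original prediction for $\nu=1$ and corrects it for every $\nu<1$. Off the transition lines, a mobility edge exists exactly when $\nu+\frac12<\gamma<2\nu$. It lies at distance $N^{1+2\nu-2\gamma}$ outside the overlap, where the density of states is constant, and its level statistics are those of the critical Rosenzweig–Porter ensemble.

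---

A mobility edge (ME) is an energy that separates extended from localized states. Random matrix theory predicts that it also separates the level statistics of the Gaussian orthogonal ensemble (GOE) from Poisson statistics. Parts of this picture are theorems. Transitions of the eigenvectors have been proved for Lévy matrices [1] and for the Anderson model on random regular graphs [2]. Critical Erdős–Rényi graphs have a GOE bulk [3] together with localized states [4], but these form a vanishing fraction of the spectrum. For the Rosenzweig–Porter (RP) ensemble, the non-ergodic extended (NEE) phase predicted in [5] and both kinds of level statistics are established [6–9], but the whole bulk changes phase at once. An energy threshold for RP eigenvectors was recently found near the spectral edge, where the density of states vanishes [10].

Lin, Guo and Gong [11] asked for a tunable ME that needs no heavy tails. They coupled two diagonal random matrices, and observed that a level decays at first order where the two spectra overlap and only at second order elsewhere. They derived a phase diagram from Fermi's golden rule and tested it numerically. For sparse coupling the data and the prediction disagreed. A dense second-order mechanism also appears in the physics of the Wishart–RP ensemble [12]. We know of no earlier rigorous result on the coupled model.

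Here we solve this model at weak coupling. There are three conclusions. (I) The ME exists. One matrix has GOE statistics and fractal eigenvectors on a macroscopic part of its spectrum, and Poisson statistics and localized eigenvectors on another. (II) For sparse coupling, the un-overlapped threshold and both fractal dimensions differ from those in [11]. For $\nu\le\frac12$ the two thresholds coincide. (III) The ME is displaced from the boundary of the overlap. We find its position and its level statistics.

*Model and observables*: Consider

$$
\mathcal H=\begin{pmatrix}H_0&h\\ h^T&H_1\end{pmatrix},\qquad h=N^{-\gamma/2}V. \tag{1}
$$

The $N\times N$ matrices $H_\sigma$ are diagonal, with entries $b_x$ uniform on fixed compact intervals $I_\sigma$. Each $V_{ij}$ is a standard real Gaussian with probability $N^{\nu-1}$ and is zero otherwise. All entries are independent. We fix $0<\nu\le1$ and $\gamma>\nu$, and put

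$$
d=N^\nu,\qquad t=N^{-\gamma/2},\qquad \lambda=dt^2,\qquad \rho_\sigma=\mathbf 1_{I_\sigma}/|I_\sigma|,\qquad \rho=\rho_0+\rho_1 .
$$

Let $E_\alpha,\psi_\alpha$ be the eigenvalues and unit eigenvectors. The fractal dimension is defined by $\sum_x|\psi_\alpha(x)|^{2q}=N^{-(q-1)D_q+o(1)}$. The level statistics at $E$ are described by the point process

$$
\Xi_E=\sum_\alpha\delta_{N\rho(E)(E_\alpha-E)} .
$$

Convergence of point processes means convergence in law for the vague topology. The bulk limit of the GOE is the $\mathrm{Sine}_1$ process.

Fix a compact interval $K$ in the interior of $I_0$. Exchanging the blocks covers the interior of $I_1$. For $E\in K$, which may depend on $N$, define

$$
\kappa(E)=\lambda+\operatorname{dist}(E,I_1),\qquad \Gamma(E)=\frac{\lambda^2}{\kappa(E)},\qquad \mathsf g(E)=\min\{d\lambda,\ N\Gamma(E)\}. \tag{2}
$$

The decay rate $\Gamma$ equals $\lambda$ in the overlap and is of order $\lambda^2$ far from it. Fix an arbitrarily small $c>0$. We call $E$ *regular* if $\operatorname{dist}(E,\partial I_1)\ge N^c(\lambda+N^{-1})$.

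*The two phases*: The single number $\mathsf g$ decides the phase.

**Theorem 1 (NEE phase).**

(a) Let $q>1$ and $\varepsilon,D>0$. For large $N$, with probability at least $1-N^{-D}$, every eigenvector with $E_\alpha\in K$ and $\mathsf g(E_\alpha)\ge N^c$ satisfies

$$
\|\psi_\alpha\|_\infty^2\le\frac{N^\varepsilon}{N\Gamma(E_\alpha)},\qquad N^{-\varepsilon}\le\big(N\Gamma(E_\alpha)\big)^{q-1}\sum_x|\psi_\alpha(x)|^{2q}\le N^\varepsilon .
$$

(b) If $E\in K$ is regular and $\mathsf g(E)\ge N^c$, then $\Xi_E$ converges to the $\mathrm{Sine}_1$ process of intensity one.

No energy average is taken in (b). Section S5 also proves an averaged version that does not need regularity.

**Theorem 2 (localized phase).**

(a) There is $c'>0$ such that the following holds for large $N$. If $\mathsf g\le N^{-c}$ on an interval $J\subset K$, then the expected number of $E_\alpha\in J$ with $\|\psi_\alpha\|_\infty^2<1-N^{-c'}$ is at most $N^{1-c'}|J|$.

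(b) If $E\in K$ is regular and $\mathsf g(E)\le N^{-c}$, then $\Xi_E$ converges to the Poisson process of intensity one.

*Phase diagram and position of the mobility edge*: Call a fixed energy overlapped if it is interior to both bands. Call it un-overlapped if it is interior to one band and outside the other. Inserting $\kappa=\lambda$ and $\kappa\asymp1$ in (2) gives the following.

**Corollary.** At such an energy the model is in the NEE phase for $\nu<\gamma<\gamma_{\rm AL}$ and in the localized phase for $\gamma>\gamma_{\rm AL}$, with these values.

| Energy | $\gamma_{\rm AL}$ | $D_q$ in the NEE phase, $q>1$ | $\gamma_{\rm AL}$ in [11] | $D_q$ in [11] |
|---|---|---|---|---|
| overlapped | $2\nu$ | $1+\nu-\gamma$ | $2\nu$ | $2\nu-\gamma$ |
| un-overlapped | $\min(2\nu,\nu+\frac12)$ | $1+2\nu-2\gamma$ | $\frac32\nu$ | $3\nu-2\gamma$ |

The corrections have a simple interpretation. A second-order process reaches $\min(d^2,N)$ sites, whereas [11] compares $\Gamma$ with the spacing of $d$ levels. Moreover, repeated scattering spreads an extended state over all $N\Gamma$ resonant sites, whether or not they are neighbours. Consequently $D_q$ jumps at the transition, by $1-\nu$ in the overlap and by $\max(1-2\nu,0)$ outside it. For $\nu=0.6$, the un-overlapped crossing observed in [11] was $1.16$, against a predicted $0.9$. The exact threshold is $1.1$.

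Now let $\nu+\frac12<\gamma<2\nu$, and suppose an endpoint of $I_1$ is interior to $I_0$. Take $E\notin I_1$ at distance $N^{-\theta}$ from this endpoint, with $0<\theta<\gamma-\nu$. Then

$$
N\Gamma\asymp N^{\theta-\theta_c},\qquad \theta_c=2\gamma-2\nu-1\in(0,\gamma-\nu). \tag{3}
$$

For $\theta<\theta_c$ the statistics are Poisson. For $\theta>\theta_c$ they are GOE, and $D_q=\theta-\theta_c$. Thus the ME lies at distance $N^{-\theta_c+o(1)}$ outside the overlap, and the density of states is $\rho_0$ on both sides of it.

*Universality at the mobility edge*: The next result describes the window $\theta=\theta_c$. It also covers the line $\gamma=\nu+\frac12$ at un-overlapped energies when $\nu>\frac12$. Let $X$ be a symmetric $N\times N$ matrix with zero diagonal and independent standard Gaussian entries above it.

**Theorem 3.** Suppose $E\in K$, $d\lambda\ge N^c$ and $N\Gamma(E)\le N^{c/4}$. Put

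$$
\tau=N\lambda^2\int\frac{\rho_1(b)\,db}{(b-E)^2}\asymp N\Gamma(E).
$$

The processes $\sum_\alpha\delta_{N(E_\alpha-E)}$ of $\mathcal H$ and of the RP matrix $H_0+\frac{\sqrt\tau}{N}X$ are tight. Along any subsequence, one converges if and only if the other does, and the limits agree.

In particular, the statistics at distance $N\lambda^2/(|I_1|\tau_0)$ from the overlap in (3) are those of the critical RP ensemble with $\tau\to\tau_0$.

*Method*: Outside the overlap, the real part of the self-energy can fluctuate by much more than $\Gamma$. Also, a typical site of the other block may have no resonant neighbour. We therefore use the random diagonal to control the density of states, and prove concentration on the scale $\Gamma$ only for imaginary parts. A bound on the weight of approximate eigenvectors in the other block closes this argument.

For GOE statistics we verify the loop equations of Bourgade and Huang [13], by integrating by parts in the couplings of one resonant site. Loop equations were obtained by reattaching a vertex in [3], and from weak quantum unique ergodicity in [14], in both cases for ergodic eigenvectors. The proofs are in the Supplementary Material.

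*Conclusion and remarks*: The mechanism of [11] produces a true ME with Gaussian couplings, a macroscopic number of states on each side, and no singularity in the density of states. We do not treat $\nu=0$, the regime $\gamma\le\nu$ in which the coupling reshapes the bands, or the line $\gamma=2\nu$. For $\nu\le\frac12$, our theorems leave that line as the only place for an ME inside the bands at weak coupling.

---

# Supplementary Material

## S1. Conventions and concentration estimates

Let $A$ and $B$ be the sites of blocks 0 and 1, with projections $P_0$ and $P_1$. We use $i,k\in A$ and $j\in B$, while $x,y$ are arbitrary sites. Write

$$
z=E+\mathrm i\eta,\qquad G=(\mathcal H-z)^{-1},\qquad |G|=(G^*G)^{1/2},\qquad \langle\cdot\rangle=N^{-1}\operatorname{Tr},
$$

and $m_\sigma(z)=\int\rho_\sigma(b)(b-z)^{-1}db$. Let $h_x$ be the vector of couplings of site $x$. Its entries in the opposite block have variance $\lambda/N$. A superscript $(x)$ means that $x$ is deleted, and minors are padded with zeros. Put $u_x=G^{(x)}h_x$ and $\Sigma_x=h_x^TG^{(x)}h_x$. Schur's formula gives

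$$
G_{xx}=\frac1{b_x-z-\Sigma_x},\qquad Ge_x=G_{xx}(e_x-u_x),\qquad G-G^{(x)}=\frac{Ge_xe_x^TG}{G_{xx}}. \tag{4}
$$

By the Ward identity $\eta G^*G=\operatorname{Im}G$, the last matrix has trace norm at most $1/\eta$. The spectral theorem gives

$$
|G(z)|\le1+4\sum_{n\ge0:\ 2^n\eta\le1}\operatorname{Im}G(E+\mathrm i2^n\eta). \tag{5}
$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$. We write $Y\prec Y'$, or $Y=O_\prec(Y')$, if $|Y|\le N^\varepsilon Y'$ w.o.p. for every $\varepsilon>0$, uniformly in all parameters. We use three standard conventions.

- Variables at non-real energies have polynomially bounded moments. So deterministic $\prec$ bounds pass to conditional expectations.
- Resolvent bounds hold simultaneously in $z$, by a net argument.
- Estimates are asserted also for minors with any fixed number of deleted sites. The proofs are the same.

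We use the matrix Chernoff and Bernstein inequalities [15]. Let $Y_n$ be independent Hermitian matrices of size $O(N)$ with $\|Y_n\|\le R$. If $Y_n\ge0$, then $\|\sum Y_n\|\prec\|\sum\mathbb EY_n\|+R$. If $\mathbb EY_n=0$, then $\|\sum Y_n\|\prec\|\sum\mathbb EY_n^2\|^{1/2}+R$. Gaussian factors are first truncated at $\log N$.

The first lemma is a form of Chatterjee's argument [16].

**Lemma 1.** Let $f=\sum_xF_x$. Let $\mathbb E_x$ be conditional expectations, and let $f_x$ satisfy $\mathbb E_xf_x=f_x$. Assume polynomially bounded moments, and that for deterministic $\ell_0,\ell_1,\ell_2\in[N^{-C},N^C]$,

$$
|f-f_x|\prec\ell_0,\qquad \sum_x|\mathbb E_xF_x|\prec\ell_1,\qquad \sum_x\mathbb E_x|F_x|\prec\ell_2 .
$$

Then $f\prec\ell_0+\ell_1+\sqrt{\ell_0\ell_2}$.

*Proof.* With $g(f)=\bar f|f|^{2n-2}$,

$$
\mathbb E|f|^{2n}=\sum_x\mathbb E\big[(\mathbb E_xF_x)g(f_x)\big]+\sum_x\mathbb E\big[F_x(g(f)-g(f_x))\big].
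$$

In the second sum, bound the difference by $N^\varepsilon\ell_0(|f_x|+\ell_0)^{2n-2}$ and apply $\mathbb E_x$ to $|F_x|$. Replacing $f_x$ by $f$ in both sums gives

$$
\mathbb E|f|^{2n}\le N^{2\varepsilon}\Big(\ell_1\mathbb E(|f|+\ell_0)^{2n-1}+\ell_0\ell_2\mathbb E(|f|+\ell_0)^{2n-2}\Big)+N^{-D}.
$$

Young's and Markov's inequalities finish the proof. ∎

From now on $\mathbb E_x$ integrates out $b_x$ and $h_x$.

**Lemma 2.** For $E\in K$ and $N^{-1}\lesssim\eta\lesssim1$,

$$
\langle|G|\rangle\prec1,\qquad \langle P_0G\rangle-m_0(z)\prec\lambda+(N\eta)^{-1/2}. \tag{6}
$$

The first bound holds for $\operatorname{diag}(b_x)$ plus any independent symmetric matrix.

*Proof.* Since $\operatorname{Im}\Sigma_x\ge0$, the average of $|G_{xx}|$ over $b_x$ is $O(\log N)$. Apply Lemma 1, integrating only over $b_x$, with $F_x=G_{xx}/N$, $f_x=\langle G^{(x)}\rangle$ and $\ell_0=1/(N\eta)$. This gives $\langle G\rangle\prec1$, and (5) gives the first bound.

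The average of $G_{ii}$ over $b_i$ is $m_0(z+\Sigma_i)$. The function $m_0$ is Lipschitz near $K$ in the upper half-plane, and is $O(\log N)$ at height at least $\eta$. Hence

$$
|\mathbb E_iG_{ii}-m_0(z)|\lesssim\log N\;\mathbb E_i|\Sigma_i|\le\lambda\log N\,\langle|G^{(i)}|\rangle\prec\lambda .
$$

Now apply Lemma 1 to $F_i=(G_{ii}-m_0)/N$. ∎

**Lemma 3.** Let $Y$ and $Z\ge0$ be matrices on the block opposite to $x$, independent of $h_x$. Suppose $|v^*Yw|^2\le(v^*Zv)(w^*Zw)$ for all $v,w$. Put

$$
\mu=\lambda\langle Z\rangle,\qquad \vartheta=\frac\lambda N\|Z\|+t^2\max_yZ_{yy}.
$$

Then $h_x^TYh_x-\lambda\langle Y\rangle\prec\vartheta+\sqrt{\mu\vartheta}$.

*Proof.* Given its support, $h_x$ is Gaussian with covariance $\mathcal S=t^2\operatorname{diag}(\chi_y)$, where the $\chi_y$ are independent Bernoulli$(d/N)$ variables. Since $|Y_{yy}|\le Z_{yy}$, Bernstein's inequality gives

$$
\operatorname{Tr}\mathcal SY-\lambda\langle Y\rangle\prec\vartheta+\sqrt{\mu\vartheta},\qquad \operatorname{Tr}\mathcal SZ\prec\mu+\vartheta .
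$$

The matrix Chernoff inequality gives $\|Z^{1/2}\mathcal SZ^{1/2}\|\prec\vartheta$. We can write $Y=Z^{1/2}UZ^{1/2}$ with $\|U\|\le1$. So the Gaussian fluctuation satisfies

$$
h_x^TYh_x-\operatorname{Tr}\mathcal SY\prec\|\mathcal S^{1/2}Y\mathcal S^{1/2}\|_{\rm HS}\le\|\mathcal S^{1/2}Z^{1/2}\|\,\|Z^{1/2}\mathcal S^{1/2}\|_{\rm HS}\prec\sqrt{\vartheta(\mu+\vartheta)}.\qquad∎
$$

## S2. The localized phase

**Identities at real energies.** Formulas (7)–(9) and Lemma 4 hold for any symmetric matrix of size $O(N)$ with independent entries of the following kind. The diagonal entries are uniform on intervals of length $\asymp1$. The off-diagonal entries are centered, with variance at most $\lambda/N$.

Write $\rho_x$ for the density of $b_x$. Almost surely, $E'$ is an eigenvalue with $\psi(x)\ne0$ exactly when $b_x=E'+\Sigma_x(E')$. In that case

$$
\psi(x)^2=\frac1{1+\|u_x(E')\|^2}=\frac{dE'}{db_x}.
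$$

Let $\mathcal H^{x,E'}$ be the matrix with $b_x$ set to this value. A change of variables gives the spectral averaging formula

$$
\mathbb E\sum_\alpha\psi_\alpha(x)^2\,\Phi(E_\alpha,\mathcal H)=\int\mathbb E\Big[\rho_x\big(E'+\Sigma_x(E')\big)\,\Phi(E',\mathcal H^{x,E'})\Big]dE'. \tag{7}
$$

It contains Wegner's bound [17]: the mean density of eigenvalues is $O(N)$. Thus $\mathcal H^{(x)}$ has an eigenvalue within $N^{-2}$ of $E'$ with probability $O(1/N)$. Off this event, $\langle|G^{(x)}(E')|\rangle$ has expectation $O(\log N)$. By Markov's inequality,

$$
\mathbb P\big(|\Sigma_x(E')|>r\big)\lesssim\frac{\lambda\log N}r+\frac1N. \tag{8}
$$

Let $F(E')=f(N(E'-E))$ with $f\in C_c^1(\mathbb R)$. Counting the negative eigenvalues of $\mathcal H-E'$ by a Schur complement gives

$$
\operatorname{Tr}F(\mathcal H)-\operatorname{Tr}F(\mathcal H^{(x)})=-\int F'(E')\,\mathbf 1\{b_x<E'+\Sigma_x(E')\}\,dE'. \tag{9}
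$$

Here the second trace is over the remaining sites.

**Lemma 4.** Suppose $E$ is at distance at least $r\gg1/N$ from the endpoints of all the intervals. Let $s_x$ be deterministic, with $\max|s_x|=o(r)$. For bounded Lipschitz $\Phi$, adding $\operatorname{diag}(s_x)$ to $\mathcal H$ changes $\mathbb E\Phi(\operatorname{Tr}F(\mathcal H))$ by at most

$$
C\Big(\frac{\lambda\log N}r+\frac1N\Big)\sum_x|s_x| .
$$

*Proof.* In each of the two matrices, delete every site whose diagonal entry lies outside the intersection of its original and shifted intervals. The two pruned matrices have the same law.

Perform the deletions one site at a time. Site $x$ is deleted with probability $O(|s_x|)$, independently of $\Sigma_x$. If it is deleted, its entry is at distance at least $r/2$ from $E$. The indicator in (9) then equals $\mathbf 1\{b_x<E\}$ unless $|\Sigma_x(E')|>r/4$. Now use $\int F'=0$ and (8), which applies conditionally on the earlier deletions. ∎

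**Fractional moments.** We use the argument of [18]. Consider $\operatorname{diag}(b_x)+M$, where $M$ is symmetric, has independent (possibly deterministic) entries, and is independent of the $b_x$. For $0<s<1$ put

$$
\beta=\max_x\sum_{y\ne x}\mathbb E|M_{xy}|^s .
$$

By (4), $u_x=\sum_{y\neq x}M_{xy}G^{(x)}_{yy}(e_y-u_y^{(x)})$. Here $M_{xy}$ is independent of the other factors, and $u_y^{(x)}$ is independent of $b_y$. The average of $|G^{(x)}_{yy}|^s$ over $b_y$ is at most a constant $C_s$. Induction on the number of sites therefore gives

$$
\mathbb E\sum_y|u_x(y)|^s\le2C_s\beta\qquad\text{if }C_s\beta\le\tfrac12. \tag{10}
$$

Suppose $\mathsf g(E')\le2N^{-c}$. We show that for some $c_1>0$, each site satisfies one of the following.

- (i) $\mathbb P(\|u_x(E')\|>N^{-c_1})\le N^{-c_1}$.
- (ii) $x\in B$, $E'\notin I_1$, and $\mathbb P(E'+\Sigma_x(E')\in I_1)\le N^{-c_1}$.

*Case $d\lambda\le N^{-c/2}$.* Here $\beta\le dt^s=(d\lambda)^{1/2}t^{s-1}$. For $s$ close to 1 this is a negative power of $N$. So (10) gives (i) at all sites.

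*Case $d\lambda>N^{-c/2}$.* Now $N\Gamma\le2N^{-c}$. Put $p=\lambda/\kappa$. Then $p=N\Gamma/(N\lambda)\lesssim N^{-c/2}$, so $\operatorname{dist}(E',I_1)\ge\kappa/2$ and $d\kappa\gtrsim1$. Thus (8) gives (ii) on $B$.

Eliminate block 1, with $R=(H_1-E')^{-1}$. This leaves $H_0+M$ on $A$, where $M=-hRh^T$. We have $\mathbb ER_{jj}^2\lesssim1/\kappa$ and $t^2/\kappa^2\lesssim p$. Bernstein's inequalities therefore give $\|Rh_i\|^2\prec p$ and $\|h\|^2\prec\lambda$. Hence $\|Me_i\|^2\prec\lambda p=\Gamma$. By Hölder's inequality,

$$
\sum_k|M_{ki}|^s\prec N^{1-s}(N\Gamma)^{s/2}.
$$

Take $s$ close to 1 and apply (10) conditionally on $h$ and $H_1$. It follows that $\|P_0u_i\|_1$ is polynomially small, outside an event of polynomially small probability. Finally $P_1u_i=Rh^T(e_i-P_0u_i)$, so $\|P_1u_i\|\prec\sqrt p\,(1+\|P_0u_i\|_1)$. This gives (i) on $A$.

**Proof of Theorem 2(a).** The number to be estimated is at most

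$$
\sum_x\sum_{E_\alpha\in J}\psi_\alpha(x)^2\,\mathbf 1\{\psi_\alpha(x)^2<1-N^{-c'}\}.
$$

Take $c'=c_1/2$. By (7) and (i)–(ii), each site contributes $O(N^{-c_1}|J|)$ in expectation. ∎

**Proof of Theorem 2(b).** Take $f\ge0$, and put $\mathcal L(a)=\mathbb E\exp(-a\operatorname{Tr}F(\mathcal H))$ for $0\le a\le1$. By (7),

$$
-\mathcal L'(a)=\sum_x\int F(E')\,\mathbb E\Big[\rho_x(E'+\Sigma_x(E'))\exp\big(-a\operatorname{Tr}F(\mathcal H^{x,E'})\big)\Big]dE'.
$$

Regularity gives $\mathsf g\le2N^{-c}$ on the support of $F$. By regularity and (8), the density may be replaced by $\rho_x(E)$ at total cost $o(1)$. After this only sites satisfying (i) contribute.

For such a site,

$$
\Sigma_x(E'')-\Sigma_x(E')=(E''-E')\,u_x(E'')^Tu_x(E').
$$

So for $\mathcal H^{x,E'}$, the indicator in (9) at the point $E''$ equals $\mathbf 1\{E''>E'\}$ with probability $1-o(1)$. For $\mathcal H$, by (8), it equals $\mathbf 1\{b_x<E\}$ with probability $1-o(1)$. Subtracting the two instances of (9),

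$$
\mathbb E\big|\operatorname{Tr}F(\mathcal H^{x,E'})-\operatorname{Tr}F(\mathcal H)-F(E')\big|=o(1).
$$

Thus $-\mathcal L'(a)=\rho(E)\mathcal L(a)\int fe^{-af}+o(1)$, which is Mecke's identity for these test functions. Integration gives

$$
\mathcal L(1)=\exp\Big(-\rho(E)\int(1-e^{-f})\Big)+o(1).
$$

This is the Laplace functional of the Poisson process. ∎

## S3. The decay rate and the fractal dimension

In S3–S5 we assume $\mathsf g(E)\ge N^c$ and write $p=\lambda/\kappa\le1$. We often use

$$
\Gamma=\lambda p,\qquad \Gamma\kappa=\lambda^2,\qquad \frac{t^2}\kappa=\frac\Gamma{d\lambda},\qquad \frac{t^2}\Gamma=\frac\kappa{d\lambda}.
$$

Put $\Lambda=\operatorname{diag}(|b_x-E|+\kappa)$. Since $N\kappa\ge1$, Chernoff's inequality gives $\langle\Lambda^{-1}\rangle\prec1$.

**Lemma 5.** For $\eta\le\kappa$, simultaneously for all vectors $v$,

$$
\|P_1v\|^2\prec p\|v\|^2+\kappa^{-1}\|\Lambda^{-1/2}(\mathcal H-z)v\|^2. \tag{11}
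$$

*Proof.* Fix $\varepsilon>0$. If $p\ge N^{-\varepsilon}$, the bound holds trivially with the factor $N^\varepsilon$. Assume $p<N^{-\varepsilon}$.

Let $\mathbf h$ be the off-diagonal part of $\mathcal H$, and put $a=\|\Lambda^{-1/2}\mathbf h\Lambda^{-1/2}\|$. The matrix Bernstein inequality, conditionally on the diagonal, gives

$$
a^2\prec p\langle\Lambda^{-1}\rangle+t^2/\kappa^2\prec p .
$$

In particular $a\le\frac12$ w.o.p. Put $w=(\mathcal H-z)v$. Then $\Lambda_x|v_x|\le|w_x|+|(\mathbf hv)_x|+2\kappa|v_x|$, and so

$$
\|\Lambda^{1/2}v\|\le2\|\Lambda^{-1/2}w\|+4\sqrt\kappa\,\|v\|.
$$

On $B$ we have $|b_j-E|\ge\kappa/2$, so $|b_j-z|\ge\Lambda_j/3$. Hence $\Lambda_j|v_j|\le3|w_j|+3|(\mathbf hv)_j|$, and

$$
\sqrt\kappa\,\|P_1v\|\le3\|\Lambda^{-1/2}w\|+3a\|\Lambda^{1/2}v\|\le6\|\Lambda^{-1/2}w\|+12a\sqrt\kappa\,\|v\|.\qquad∎
$$

Put $\omega=z+\lambda m_0(z)$. Since $\operatorname{Im}m_0\asymp|m_0|\asymp1$, we have $|b_j-\omega|\asymp\Lambda_j$ for $\eta\le\kappa$. Also $\mathbb E\Lambda_j^{-2}\asymp1/\kappa$. Therefore

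$$
\operatorname{Im}m_1(\omega)=\operatorname{Im}\omega\;\mathbb E|b_j-\omega|^{-2}\asymp p\qquad(\eta\le\lambda).
$$

**Proposition 6.** Fix $0<\delta\le c/2$, and put $\Psi=(N\eta)^{-1/2}+(d\lambda)^{-1/4}+\lambda$. For $N^{-1+\delta}\le\eta\le\Gamma$,

$$
\operatorname{Im}\langle P_1G\rangle=\operatorname{Im}m_1(\omega)\,(1+O_\prec(\Psi)),\qquad \operatorname{Im}\Sigma_i=\lambda\operatorname{Im}m_1(\omega)\,(1+O_\prec(\Psi)), \tag{12}
$$

and $\Sigma_i\prec\lambda$, $\Sigma_j\prec\kappa$. For all $\eta\gtrsim1/N$,

$$
|G|_{ii}\prec1/\Gamma,\qquad |G|_{jj}\prec1/\kappa. \tag{13}
$$

*Proof.* We descend in $\eta$ by factors $N^\delta$, as in [19]. The induction hypothesis at height $\tilde\eta$ is that $\operatorname{Im}G_{ii}\prec1/\Gamma$ at all heights at least $\tilde\eta$, for all minors of any fixed order. It is trivial for $\tilde\eta=\Gamma$.

Assume it, and consider heights $\eta\ge\max(N^{-\delta}\tilde\eta,N^{-1+\delta})$. The function $\eta\operatorname{Im}G_{ii}$ is increasing in $\eta$. With (5) this gives $|G|_{ii}\prec N^\delta/\Gamma$.

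*Step 1: sites of $B$, for $\eta\le\kappa$.* Apply Lemma 3 with $Z=P_0|G^{(j)}|P_0$. Here $\mu\prec\lambda$, and

$$
\vartheta\prec\frac\lambda{N\eta}+\frac{\kappa N^\delta}{d\lambda}\le\kappa\Psi^2 .
$$

Together with (6) this yields

$$
\Sigma_j=\lambda m_0(z)+O_\prec(\kappa\Psi),\qquad G_{jj}=\frac{1+O_\prec(\Psi)}{b_j-\omega}.
$$

Thus $\operatorname{Im}G_{jj}\prec1/\kappa$. This is trivial for $\eta\ge\kappa$, so (5) gives $|G|_{jj}\prec1/\kappa$.

*Step 2: the average over $B$, for $\eta\le\Gamma$.* We have $\operatorname{Im}G_{jj}=|G_{jj}|^2(\eta+\operatorname{Im}\Sigma_j)$, and the second factor is nonnegative. By Step 1 and (6),

$$
\mathbb E_j\operatorname{Im}G_{jj}=(1+O_\prec(\Psi))\,\mathbb E|b_j-\omega|^{-2}\,\big(\eta+\lambda\operatorname{Im}\langle P_0G^{(j)}\rangle\big)=(1+O_\prec(\Psi))\operatorname{Im}m_1(\omega).
$$

By (4), (11) and $|G_{jj}|\asymp1/\Lambda_j$,

$$
|\langle P_1G\rangle-\langle P_1G^{(j)}\rangle|\le\frac{\|P_1Ge_j\|^2}{N|G_{jj}|}\prec\frac p{N\eta}+\frac1{N\kappa}\lesssim\frac p{N\eta}.
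$$

Apply Lemma 1 to $F_j=(\operatorname{Im}G_{jj}-\operatorname{Im}m_1(\omega))/N$, with $(\ell_0,\ell_1,\ell_2)=(p/(N\eta),\,p\Psi,\,p)$. This gives the first part of (12).

*Step 3: sites of $A$, for $\eta\le\Gamma$.* Apply Lemma 3 with $Y=Z=P_1\operatorname{Im}G^{(i)}P_1$. By (11),

$$
\|Z\|=\eta\|P_1G^{(i)}\|^2\prec p/\eta+\eta/\kappa^2\lesssim p/\eta .
$$

Step 1 gives $Z_{jj}\prec1/\kappa$. So $\vartheta\prec\Gamma/(N\eta)+\Gamma/(d\lambda)$, while Step 2 evaluates $\mu\asymp\Gamma$. This proves the second part of (12). It follows that $|G_{ii}|\le1/\operatorname{Im}\Sigma_i\prec1/\Gamma$, which closes the induction.

There are $O(1/\delta)$ rounds, and each uses two further deleted sites. Since $\delta$ is arbitrary, monotonicity extends (13) to $\eta\gtrsim1/N$. Finally, Lemma 3 with $Z=P_1|G^{(i)}|P_1$ gives $\Sigma_i\prec\lambda$. ∎

**Proof of Theorem 1(a).** Take $\eta=N^{-1+\delta}$ with $\delta$ arbitrarily small, and a grid of energies of spacing $\eta$. At the grid point $E$ nearest to $E_\alpha$, the quantities $\kappa,\Gamma,\mathsf g$ are comparable to their values at $E_\alpha$. We have

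$$
\psi_\alpha(x)^2\le2\eta\operatorname{Im}G_{xx}=2\eta|G_{xx}|^2(\eta+\operatorname{Im}\Sigma_x).
$$

Proposition 6 and $\sum_x|G_{xx}|\prec N$ now give

$$
\|\psi_\alpha\|_\infty^2\prec\frac1{N\Gamma},\qquad \|P_0\psi_\alpha\|_1^2\prec N\Gamma,\qquad \|P_1\psi_\alpha\|_1^2\prec N\kappa=\frac{N\Gamma}{p^2}.
$$

The first estimate gives both upper bounds in the theorem.

For the lower bound use Hölder's inequality in the form $\sum|v_x|^{2q}\ge\|v\|_2^{4q-2}/\|v\|_1^{2q-2}$, and fix a small $\varepsilon'>0$. If $p\ge N^{-\varepsilon'}$, take $v=\psi_\alpha$. Otherwise (11) gives $\|P_1\psi_\alpha\|^2\prec p$, so $v=P_0\psi_\alpha$ has norm at least $\frac12$ w.o.p. Both cases give the claim when $\varepsilon'$ is small enough. ∎

## S4. Equipartition of the eigenvectors

**Resonant sites.** Fix $E_0\in K$ with $\mathsf g(E_0)\ge N^c$, and enlarge $K$ slightly. Put $\eta_0=N^{-1+\delta}$ and $z_0=E_0+\mathrm i\eta_0$. Choose $\delta>0$ so small that $(d\lambda)^{-1/4}$, $\lambda$ and $\eta_0/\Gamma$ are all at most $N^{-\delta}$. Write $\rho_0=1/|I_0|$ and define

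$$
\Gamma_*=\lambda\operatorname{Im}m_1\big(E_0+\lambda m_0(E_0+\mathrm i0)\big)\asymp\Gamma,\qquad \rho_*=\rho_0+\frac{\Gamma_*}{\pi\lambda},\qquad p_*=\frac{\Gamma_*}{\pi\lambda\rho_*}\asymp p .
$$

In this section $|E-E_0|\lesssim\eta_0$ and $N^{-1+\delta/200}\le\eta\lesssim\eta_0$. We abbreviate $\epsilon=(N\eta)^{-1/2}$. By (6), (12) and Harnack's inequality for $\operatorname{Im}m_1$, each of the ratios

$$
\frac{\operatorname{Im}\Sigma_i}{\Gamma_*},\qquad \frac{\operatorname{Im}\langle G\rangle}{\pi\rho_*},\qquad \frac{\operatorname{Im}\langle P_1G\rangle}{\pi\rho_*p_*} \tag{14}
$$

equals $1+O_\prec(\epsilon)$. The gradient estimate for harmonic functions then gives $\Sigma_i'\prec\Gamma\epsilon/\eta$. Integrate this from $z_0$, first horizontally and then vertically. We obtain

$$
\frac1{\Gamma_*G_{ii}(z)}=\xi_i-\mathrm i+O_\prec(\epsilon),\qquad \xi_i:=\frac{b_i-E_0-\operatorname{Re}\Sigma_i(z_0)}{\Gamma_*}. \tag{15}
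$$

Since $\operatorname{Im}\langle G\rangle\prec1$, only $O_\prec(N\Gamma)$ sites have $|\xi_i|\le2$.

Let $f$ be real, Lipschitz and supported in $[-1,1]$. We claim that

$$
f(\xi_k)-f(\xi_k^{(i)})\prec N^{-\delta}\,\mathbf 1\{|\xi_k|\le2\}\qquad(k\ne i). \tag{16}
$$

At $z_0$ we have $G_{kk}-G^{(i)}_{kk}=G_{ii}(v^Th_i)^2$, where $v=P_1G^{(i)}e_k$. By (11) and (13), $\|v\|^2\prec1/(\lambda\eta_0)$ and $\|v\|_\infty^2\prec1/(\Gamma\kappa)=\lambda^{-2}$. Lemma 3 gives

$$
|v^Th_i|^2\prec\frac1{N\eta_0}+\frac1{d\lambda}\lesssim N^{-\delta}.
$$

So $\Gamma_*G_{kk}$ changes by $O_\prec(N^{-\delta})$. If $|\xi_k|\le1$ or $|\xi_k^{(i)}|\le1$, it is bounded away from zero by (15). Since $\xi_k=\operatorname{Re}\,(\Gamma_*G_{kk}(z_0))^{-1}$, this proves (16).

Because $\Sigma_i\prec\lambda$, the average of $f(\xi_i)$ over $b_i$ equals $\rho_0\Gamma_*\int f$ w.o.p. Lemma 1 and (16) therefore give

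$$
\frac1{N\Gamma_*}\sum_if(\xi_i)=\rho_0\int f+O_\prec(N^{-\delta/2}). \tag{17}
$$

Consider the diagonal observables and constants

$$
W_B=\frac{P_1}{p_*},\quad c_{W_B}=1;\qquad W_f=\sum_if(\xi_i)e_ie_i^T,\quad c_{W_f}=\frac{\rho_0}{\pi\rho_*}\int\frac{f(\xi)\,d\xi}{1+\xi^2}.
$$

**Proposition 7.** Let $E$ be uniform on $[E_0-\eta_0,E_0+\eta_0]$ and independent of $\mathcal H$. Put $L=N^{\delta/100}$, $y_\alpha=\pi\rho_*N(E_\alpha-E)$ and $U=\{\alpha:|y_\alpha|\le L^2\}$. For $W=W_B$ or $W=W_f$, with probability $1-O(1/L)$,

$$
\max_{\alpha,\beta\in U}\big|\psi_\alpha^TW\psi_\beta-c_W\delta_{\alpha\beta}\big|\le L^{-6}. \tag{18}
$$

*Proof.* As in [20], we estimate a trace with two resolvents. Until the last step $E$ is deterministic.

*Step 1: weighted bounds.* Put $Q=1+P_1/p_*$, so that $|W|\lesssim Q$. By (11),

$$
\|Q^{1/2}Gv\|^2\prec\|Gv\|^2+\lambda^{-1}\|\Lambda^{-1/2}v\|^2 .
$$

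This gives $\|Q^{1/2}G\|\prec1/\eta$ and $\|Q^{1/2}G\|_{\rm HS}^2\prec N/\eta$. The same bounds hold for the transpose $GQ^{1/2}$. Apply the inequality again, using $\|Q\Lambda^{-1}\|\lesssim1/\lambda$, $\operatorname{Tr}Q\Lambda^{-1}\prec N/p$ and $\eta\le\Gamma$. We get

$$
\|Q^{1/2}GQ^{1/2}\|\prec\frac1\eta,\qquad \|Q^{1/2}GQ^{1/2}\|_{\rm HS}^2\prec\frac N\eta,\qquad \|Q^{1/2}Ge_j\|^2\prec\frac1{\kappa\eta}. \tag{19}
$$

Since $1/|G_{ii}|\prec\Lambda_i$, we also have

$$
\|Q^{1/2}(G-G^{(i)})Q^{1/2}\|_{\rm HS}=\frac{\|Q^{1/2}Ge_i\|^2}{|G_{ii}|}\prec\frac1\eta. \tag{20}
$$

*Step 2: two resolvents.* Define

$$
T(W',W)=\frac\eta{\pi\rho_*}\langle W'G^*WG\rangle,\qquad [W]=\frac{\langle W\operatorname{Im}G\rangle}{\pi\rho_*}=T(1,W).
$$

By (19), $T\prec1$ for our observables. By (14), (15) and (17), $[W]=c_W+O_\prec(\epsilon)$.

From (4), $(G^*WG)_{ii}=|G_{ii}|^2(W_{ii}+u_i^*Wu_i)$. By (16) and $\|u_i\|^2=\operatorname{Im}\Sigma_i/\eta$, replacing $W$ in the quadratic form by the observable $W^{(i)}$ of the minor costs $O_\prec(N^{-\delta}\Gamma/\eta)$. Now apply Lemma 3 with $Z=CP_1G^{(i)*}QG^{(i)}P_1$. By (19), $\mu\prec\Gamma/\eta$ and $\vartheta\prec\epsilon^2\Gamma/\eta$. Removing the superscripts by (16), (19) and (20) gives

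$$
u_i^*Wu_i=\frac{\Gamma_*}\eta\big(T(W_B,W)+O_\prec(\epsilon)\big).
$$

The term $W_{ii}=O(1)$ is absorbed in the error. Also $\Gamma_*|G_{ii}|^2=(1+O_\prec(\epsilon))\operatorname{Im}G_{ii}$. Summing against any bounded diagonal $W'$ supported on $A$ yields

$$
T(W',W)=[W']\,T(W_B,W)+O_\prec(\epsilon).
$$

Take $W'=P_0$, for which $[P_0]=1-p_*+O_\prec(\epsilon)$, and add $T(P_1,W)=p_*T(W_B,W)$. This gives $T(W_B,W)=[W]+O_\prec(\epsilon)$. Hence $T(W,W)=c_W^2+O_\prec(\epsilon)$ for both observables. With $\mathring W=W-c_W$, we conclude that

$$
\operatorname{Tr}\mathring WG^*\mathring WG\prec\epsilon N/\eta. \tag{21}
$$

*Step 3: integration over the energy.* Take $\eta=\eta_1=N^{-1+2\delta/3}$. We have

$$
2\operatorname{Tr}(\mathring W\operatorname{Im}G)^2=\operatorname{Tr}\mathring WG^*\mathring WG-\operatorname{Re}\operatorname{Tr}(\mathring WG)^2 .
$$

The last trace is analytic in $z$, and is $O_\prec(N/\operatorname{Im}z)$ by (19). Move the contour up to height $\eta_0$. This shows that its integral over $|E-E_0|\le2\eta_0$ is $O_\prec(N)$. With (21),

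$$
\eta_1\int_{|E-E_0|\le2\eta_0}\operatorname{Tr}(\mathring W\operatorname{Im}G)^2\,dE\prec N\eta_0N^{-\delta/3}.
$$

Up to a constant, the left side dominates the sum of $|\psi_\alpha^T\mathring W\psi_\beta|^2$ over pairs with $|E_\alpha-E_0|\le\frac32\eta_0$ and $|E_\alpha-E_\beta|\le\eta_1$. Only such pairs can lie in $U^2$. For random $E$, each does so with probability $O(L^2/(N\eta_0))$. Hence

$$
\mathbb E\sum_{\alpha,\beta\in U}|\psi_\alpha^T\mathring W\psi_\beta|^2\le L^3N^{-\delta/3}\le L^{-30}.
$$

Markov's inequality gives (18). ∎

## S5. GOE statistics

We use the following case of [13, Theorem 1.9].

**Criterion (Bourgade–Huang).** Let $s_N(\zeta)=a_N+\sum_\alpha(y_\alpha-\zeta)^{-1}$, with $a_N$ real and finitely many real $y_\alpha$, all random. Assume that $s_N(\zeta)$ has moments of all orders. Put

$$
\Pi=\prod_{l=1}^ns_N(w_l),\qquad \Pi_l=\prod_{m\ne l}s_N(w_m).
$$

Suppose that for every $n\ge0$, uniformly for $\zeta,w_1,\dots,w_n$ in compact subsets of $\mathbb C\setminus\mathbb R$,

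$$
\mathbb E\Big[\big(1+s_N(\zeta)^2+s_N'(\zeta)\big)\Pi+2\sum_l\Pi_l\,\partial_{w_l}\frac{s_N(\zeta)-s_N(w_l)}{\zeta-w_l}\Big]\to0. \tag{22}
$$

Then $\sum_\alpha\delta_{y_\alpha}$ converges to the $\mathrm{Sine}_1$ process of intensity $1/\pi$.

Keep the random energy of Proposition 7. Put $z(\zeta)=E+\zeta/(\pi\rho_*N)$, and define

$$
k(y,\zeta)=\frac1{y-\zeta}-\frac y{y^2+L^2},\qquad s(\zeta)=\sum_\alpha k(y_\alpha,\zeta)=\frac{\langle G(z(\zeta))\rangle-\operatorname{Re}\langle G(z(\mathrm iL))\rangle}{\pi\rho_*}.
$$

We verify (22) for $s$. The estimates below are uniform on compact subsets of $\mathbb C\setminus\mathbb R$. By Cauchy's formula they extend to derivatives and difference quotients.

Since $|k|\lesssim|y-\zeta|^{-1}$, Lemma 2 gives $\sum_\alpha|k(y_\alpha,\zeta)|\prec1$ and $|U|\prec L^2$. For $|y|>L^2$ we have $|k|\lesssim y^{-2}$. So (14), at $z(\mathrm iL^2)$, shows that the indices outside $U$ contribute $O_\prec(L^{-2})$ to $\sum_\alpha|k(y_\alpha,\zeta)|$.

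**Step 1: averages over resonant sites.** Put $\varphi_i(\zeta)=\Gamma_*G_{ii}(z(\zeta))$. By (13), $\varphi_i\prec1$. The spectral theorem gives

$$
\langle W_fG(z(\zeta))\rangle=\operatorname{Re}\langle W_fG(z(\mathrm iL))\rangle+\pi\rho_*\sum_\alpha(\psi_\alpha^TW_f\psi_\alpha)\,k(y_\alpha,\zeta).
$$

Evaluate the first term by (15) and (17), and the second by (18). Outside an event of probability $O(1/L)$,

$$
\frac1{N\rho_0\Gamma_*}\sum_if(\xi_i)\varphi_i(\zeta)=\int f(\xi)\,\frac{\xi+s(\zeta)}{1+\xi^2}\,d\xi+O_\prec(L^{-1/2}). \tag{23}
$$

**Step 2: one resonant site.** Now let $f\ge0$ be even, with $\int f=1$, and fix $i$. Define a new law $\tilde{\mathbb P}$ as follows. Keep the law of $(\mathcal H^{(i)},h_i,E)$, sample $\xi$ independently with density $f$, and set

$$
b_i=E_0+\operatorname{Re}\Sigma_i(z_0)+\Gamma_*\xi .
$$

Then $b_i\in I_0$ w.o.p., and

$$
\mathbb E[f(\xi_i)Y]=\rho_0\Gamma_*\,\tilde{\mathbb E}[\mathbf 1\{b_i\in I_0\}Y]. \tag{24}
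$$

In particular, all $\prec$ bounds remain valid under $\tilde{\mathbb P}$.

In this step and the next, $y_\alpha$ and $U$ refer to the minor $\mathcal H^{(i)}$, with eigenvectors $v_\alpha$. Put $g_\alpha=(N/(\lambda p_*))^{1/2}h_i^Tv_\alpha$. Then

$$
\frac{\Sigma_i(z(\zeta))-\operatorname{Re}\Sigma_i(z(\mathrm iL))}{\Gamma_*}=\sum_\alpha g_\alpha^2\,k(y_\alpha,\zeta).
$$

By (14), the indices outside $U$ again contribute $O_\prec(L^{-2})$.

Condition on the minor, on $E$, on $\xi$ and on the support of $h_i$. Then $(g_\alpha)_{\alpha\in U}$ is Gaussian, with covariance

$$
C_{\alpha\beta}=\frac N{dp_*}\sum_j\chi_jv_\alpha(j)v_\beta(j).
$$

For $\alpha\in U$, (13) gives $v_\alpha(j)^2\prec1/(N\kappa)$ and (11) gives $\|P_1v_\alpha\|^2\prec p$. By Bernstein's inequality,

$$
C_{\alpha\beta}=v_\alpha^TW_Bv_\beta+O_\prec((d\lambda)^{-1/2}).
$$

Hence $g_\alpha\prec1$. By Proposition 7 for the minor, the event

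$$
\Omega=\Big\{\max_{\alpha,\beta\in U}|C_{\alpha\beta}-\delta_{\alpha\beta}|\le2L^{-6}\Big\}
$$

has probability $1-O(1/L)$. It is determined by the conditioned variables.

Define the truncated functions

$$
S(\zeta)=\frac\zeta N+\sum_{\alpha\in U}g_\alpha^2k(y_\alpha,\zeta),\qquad s^\circ(\zeta)=\sum_{\alpha\in U}k(y_\alpha,\zeta),\qquad \hat\varphi=\frac1{\xi-S},\qquad \hat s=s^\circ+S'\hat\varphi .
$$

The term $\zeta/N$ ensures the deterministic bound $|\hat\varphi|\lesssim N$. By (15) at $z(\mathrm iL)$, we have $1/\varphi_i=\xi-S+O_\prec(L^{-1/2})$. Also $\operatorname{Tr}G-\operatorname{Tr}G^{(i)}=G_{ii}'/G_{ii}$, and this difference is $O(N/L)$ at $z(\mathrm iL)$. Since $\varphi_i\prec1$, it follows that

$$
\hat\varphi=\varphi_i+O_\prec(L^{-1/2}),\qquad \hat s=s+O_\prec(L^{-1/2}). \tag{25}
$$

**Step 3: integration by parts.** Write $\approx$ for equality up to $O(L^{-1/3})$. Let $\hat\Pi=\prod_l\hat s(w_l)$ and $\Phi=\hat\varphi(\zeta)\hat\Pi$. Introduce the vector field

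$$
\mathcal D=\sum_{\alpha\in U}k(y_\alpha,\zeta)\,g_\alpha\,\partial_{g_\alpha}.
$$

Integrate by parts in the Gaussian variables on $\Omega$. Since $\Phi\prec1$ and $\partial_{g_\beta}\Phi\prec1$, replacing $C$ by the identity costs $O_\prec(L^{-4})$. Off $\Omega$, all terms in the next formula are $O_\prec(1)$. Therefore

$$
\tilde{\mathbb E}[S(\zeta)\Phi]\approx\tilde{\mathbb E}[s^\circ(\zeta)\Phi+\mathcal D\Phi]. \tag{26}
$$

Because $|y|/(y^2+L^2)\le1/L$,

$$
\mathcal DS(w)=2\sum_{\alpha\in U}g_\alpha^2\,k(y_\alpha,\zeta)k(y_\alpha,w)=2\,\frac{S(\zeta)-S(w)}{\zeta-w}+O_\prec(1/L).
$$

We have $\mathcal D\hat\varphi=\hat\varphi^2\mathcal DS$ and $\mathcal D\hat s=(\hat\varphi\,\mathcal DS)'$. So, up to $O_\prec(1/L)$,

$$
\mathcal D\hat\varphi(\zeta)=2\hat\varphi'(\zeta),\qquad \hat\varphi(\zeta)\,\mathcal D\hat s(w)=2\,\partial_w\frac{\hat\varphi(\zeta)-\hat\varphi(w)}{\zeta-w}.
$$

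Moreover $S\hat\varphi=\xi\hat\varphi-1$ and $s^\circ\hat\varphi=\hat s\hat\varphi-\hat\varphi'$ exactly. Insert these identities in (26), and remove the hats by (25):

$$
\tilde{\mathbb E}\big[(\xi\varphi_i(\zeta)-1)\Pi\big]\approx\tilde{\mathbb E}\Big[(s\varphi_i+\varphi_i')(\zeta)\,\Pi+2\sum_l\Pi_l\,\partial_{w_l}\frac{\varphi_i(\zeta)-\varphi_i(w_l)}{\zeta-w_l}\Big]. \tag{27}
$$

**Step 4: the loop equations.** Equation (27) is affine in $\varphi_i$, and $s$ does not depend on $i$. Return to the original law by (24), and average over $i$. Put $a=\int f(\xi)(1+\xi^2)^{-1}d\xi>0$.

Apply (23) to $f(\xi)$ and to $\xi f(\xi)$, and apply (17) to the constant term. This replaces $\varphi_i$ by $as$, and $\xi\varphi_i-1$ by $-a$. The exceptional event is negligible because all terms are $O_\prec(1)$. Division by $a$ gives (22).

Thus $\sum_\alpha\delta_{N\rho_*(E_\alpha-E)}$ converges to $\mathrm{Sine}_1$ of intensity one, for $E$ uniform within $N^{-1+\delta}$ of $E_0$. This holds for all small $\delta>0$, and regularity has not been used.

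**Proof of Theorem 1(b).** Let $E_0$ be regular. Then $\rho_*=\rho(E_0)+o(1)$. Moving the energy from $E_0$ to $E$ is the same as adding $E_0-E$ to every diagonal entry. By Lemma 4, this changes the Laplace functionals by

$$
O\big(N^\delta(N^{-c}\log N+N^{-1})\big)=o(1).
$$

So the convergence holds at $E_0$ itself. ∎

## S6. The critical window

**Proof of Theorem 3.** The assumptions give

$$
p=\frac{N\Gamma}{N\lambda}\le N^{-3c/4},\qquad \frac{Nt^2}\kappa=\frac{N\Gamma}{d\lambda}\le N^{-3c/4}. \tag{28}
$$

In particular $r_j=(b_j-E)^{-1}$ satisfies $|r_j|\le2/\kappa$. Put $\bar r^2=\mathbb Er_j^2\asymp1/\kappa$, so that $\tau=N\lambda^2\bar r^2$.

Fix points $z_l=E+\zeta_l/N$ with $\operatorname{Im}\zeta_l>0$, for $1\le l\le n$. By Wegner's bound the point processes are tight, and the variables $\operatorname{Im}\langle G(z_l)\rangle$ converge jointly with them along subsequences. The limits of these variables determine the limiting process. We therefore compare expectations of a smooth function of them with bounded derivatives.

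Block 1 does not contribute, because

$$
\mathbb E\operatorname{Im}\langle P_1G(z_l)\rangle=\mathbb E\operatorname{Im}m_1(z_l+\Sigma_j)\lesssim\frac{N^{-1}+\mathbb E|\Sigma_j|}\kappa\lesssim N^\varepsilon p .
$$

The $A$-block of the resolvent is $\big(H_0-z-\sum_j(b_j-z)^{-1}h_jh_j^T\big)^{-1}$. Following Lindeberg's method, we replace the terms of this sum one at a time by

$$
r_j\operatorname{diag}(h_{ij}^2)_{i\in A}+\bar r\,\frac\lambda NX_j,
$$

where the $X_j$ are independent copies of $X$.

*One replacement.* Omit the $j$th term. What remains is the $A$-block $\mathsf G$ of the resolvent $\mathbf G$ of a symmetric matrix, which still contains the unreplaced sites of $B$. Let $Z$ be the $A$-block of $|\mathbf G(E+\mathrm i/N)|$. Then $\|Z\|\le N$, and $\langle Z\rangle\prec1$ by Lemma 2.

Write $\mathsf G(z_l)=Z^{1/2}U_lZ^{1/2}$ and $U_l'=U_lZU_l/N$. Both $U_l$ and $U_l'$ have bounded norm. Inserting a term $\Delta$ changes $\langle\mathsf G(z_l)\rangle$ by

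$$
\operatorname{Tr}\big[U_l'\hat\Delta(1-U_l\hat\Delta)^{-1}\big],\qquad \hat\Delta=Z^{1/2}\Delta Z^{1/2}.
$$

This expression is analytic and bounded on a ball of constant radius for the norm

$$
\|\Delta\|_*=\|\hat\Delta\|_{\rm HS}+\sum_l|\operatorname{Tr}U_l'\hat\Delta|.
$$

So on a smaller ball the test function is a function $\Phi(\Delta)$ with three bounded derivatives in this norm.

First replace $(b_j-z_l)^{-1}$ by $r_j$. This costs $O(r_j^2h_j^TZh_j/N)$. The expectations of these costs sum to $O(N^\varepsilon p)$.

Next split $r_jh_jh_j^T=\Delta_0+\Delta_1$ into its diagonal and off-diagonal parts, and put $\Delta_2=\bar r\lambda X_j/N$. By Lemma 3, Gaussian tail bounds and (28),

$$
\|\Delta_m\|_*\prec\frac{\lambda+Nt^2}\kappa\lesssim N^{-3c/4}\qquad(m=0,1,2).
$$

Given $\Delta_0$, both $\Delta_1$ and $\Delta_2$ have mean zero. Unconditionally, their entries above the diagonal are uncorrelated and have the same variance $\bar r^2\lambda^2/N^2$. In particular, averaging over the variables of step $j$,

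$$
\mathbb E\|\Delta_m\|_*^2\lesssim\bar r^2\lambda^2\langle Z\rangle^2\qquad(m=1,2).
$$

For $m=1,2$, Taylor's formula gives

$$
\Phi(\Delta_0+\Delta_m)=\Phi(\Delta_0)+\Phi'(\Delta_0)[\Delta_m]+\tfrac12\Phi''(0)[\Delta_m,\Delta_m]+O_\prec\big(N^{-3c/4}\|\Delta_m\|_*^2\big).
$$

Restrict to the w.o.p. event that $\Delta_0$ lies in the smaller ball. The expectations of the first three terms then agree for $m=1$ and $m=2$, up to $O(N^{-D})$. So the total error over all $j$ is $O(N^{\varepsilon-3c/4}\tau)=o(1)$.

*Removal of the diagonal shift.* After all replacements, the matrix has the law of

$$
H_0+\frac{\sqrt\tau}NX-\operatorname{diag}(s_i),\qquad s_i=\sum_jr_jh_{ij}^2 .
$$

The shifts are independent of $H_0$ and $X$. Chernoff's inequality gives $s_i\prec\lambda+t^2/\kappa\lesssim\lambda$. Condition on them and apply Lemma 4 to the RP matrix, whose off-diagonal variance is $\tau/N^2$, with $r\asymp1$. Removing the shifts costs $O(N^\varepsilon\lambda(1+\tau))$.

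Finally, $\lambda^2\lesssim\Gamma\le N^{c/4-1}$ and $\tau\lesssim N^{c/4}$. Also $c<1$, because $N^c\le d\lambda<N$. Hence $\lambda(1+\tau)\lesssim N^{-1/8}$, and the cost tends to zero. ∎
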